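\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kd}{K_{\rm det}}
\newcommand{\Kr}{K_{\rm ran}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Level set estimation from sequential projection measurements: Simulation by pixel tests and the value of randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A level set of a signal can be located by testing pixels one at a time, or by measuring linear projections that mix many pixels. For sparse signals, projections can be exponentially more efficient. This paper determines how large their advantage can be without sparsity. The measurements are exact and chosen sequentially, and the error is the worst-case excess risk. All that is known about the $N$-pixel signal is that it is bounded and that its level set lies in a given class. The answer depends on whether the design is randomized. For every class, a deterministic scheme with $K$ projections can be replaced by a randomized scheme with $O(K\log^5N)$ one-bit pixel tests, which has at most twice the error with high probability. This follows from a simulation theorem for adaptive linear queries. Randomized projections with risk $\eps$ save at most a factor $O(\eps^{-1}\log N)$ over pixel tests with risk $O(\eps)$, and this is sharp up to logarithmic factors. In particular, on a specially constructed class with $N$ quasi-polynomial in $1/\eps$, a polylogarithmic number of randomized projections suffices, while pixel tests and deterministic projections both need at least $\eps^{-1+o(1)}$ measurements.
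\end{abstract}

\section{Introduction}

In many imaging problems the object of interest is the set of pixels at which a signal exceeds a threshold. Krishnamurthy, Bajwa and Willett \cite{KBW} proposed estimating this set directly from projections $y=Af+n$, without reconstructing $f$. Their first motivation was sequential sensing, in which early measurements tell the instrument where to look next. Their model restricts the level set and the behavior of $f$ near its boundary, and elsewhere asks only that $f$ be bounded. They expected this to lead to better adaptive sampling routines that need no sparsity, and they left lower bounds open.

This raises a basic question about the measurement system. Projections are valuable in compressed sensing because one measurement can clear a large region in which the signal vanishes. A signal that is only known to lie below a threshold can fluctuate there in an arbitrary way. Is it then still useful to mix pixels, or could a sequential scheme do as well by testing single pixels? We answer this question, up to logarithmic factors, in the form of bounds that hold for all classes of level sets.

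\subsection{Problem formulation}

We take the threshold to be $0$ and the bound on the signal to be $1$. Let $N\ge2$, let $\cS$ be any nonempty class of subsets of $\{1,\dots,N\}$, and put
\[
S_f=\{i:f_i>0\},\qquad \cF=\{f\in[-1,1]^N: S_f\in\cS\}.
\]
As in \cite{KBW,WN}, the error of an estimate $\widehat S$ is the excess risk
\[
\mathcal E(\widehat S,f)=\frac1N\sum_{i\in\widehat S\triangle S_f}|f_i| .
\]
We compare two kinds of sequential schemes.
\begin{itemize}
\item A \emph{projection scheme} observes $y_k=\ip{a_k}{f}$ exactly for $k=1,\dots,K$. Each row $a_k\in\R^N$ is arbitrary and may depend on the earlier answers.
\item A \emph{pixel scheme} chooses one pixel $i$ at a time and learns only whether $f_i>0$.
\end{itemize}
A randomized scheme may use a random seed that is independent of $f$. All rules are Borel measurable, there is no limit on computation, and $\widehat S$ need not lie in $\cS$. The \emph{risk} of a scheme is $\sup_{f\in\cF}\E\,\mathcal E(\widehat S,f)$.

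Let $\Kd(\eps)$ and $\Kr(\eps)$ be the least numbers of measurements with which deterministic and randomized projection schemes attain risk at most $\eps$. Let $Q(\eps)$ be the same quantity for randomized pixel schemes. Clearly $\Kr(\eps)\le\min\{\Kd(\eps),Q(\eps)\}$.

We identify a set with its sign vector in $\{\pm1\}^N$ and write $d(x,x')$ for the fraction of entries in which two sign vectors differ. The worst signals for a pixel scheme are the sign vectors themselves. Hence $Q(\eps)$ is the usual number of noiseless membership queries needed to learn $\cS$ to expected distance $\eps$. The letters $C$ and $c$ denote positive absolute constants.

\section{Contribution and relation with previous work}

We prove three results.
\begin{enumerate}[(a)]
\item Deterministic sequential projections beat pixel tests by at most a factor $C\log^5N$, if the pixel scheme is allowed about twice the risk (Theorem~\ref{thm:sim} and Corollary~\ref{cor:det}). Every lower bound for noiseless active learning therefore transfers to such projection schemes.
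\item Randomized sequential projections beat pixel tests by at most a factor $C\eps^{-1}\log N$, again up to a constant factor in the risk (Theorem~\ref{thm:ran}).
\item The factor $\eps^{-1}$ in (b) is attained up to logarithmic factors on a specially constructed class. On that class the gain from randomizing the design can be exponential (Theorem~\ref{thm:sep} and Corollary~\ref{cor:sep}).
\end{enumerate}

\subsection{Previous work on level set estimation}

Willett and Nowak \cite{WN} obtained minimax rates from direct observations. The methods of \cite{KBW} and of Soni and Haupt \cite{SH} use a measurement matrix that is fixed in advance. Sequential point sampling has been analyzed for smooth boundaries \cite{CN,LCK} and under linear or kernel models for the signal \cite{Mason}. Sequential projections have mostly been studied for sparse signals, for which there are both algorithms \cite{HBCN} and lower bounds \cite{ACD,DA}. These results concern particular signal classes. We are not aware of an earlier comparison between sequential projections and sequential pixel tests that holds for every class of level sets.

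\subsection{Relationship with previous work on sampling and query complexity}

For a matrix fixed in advance, the work closest to Theorem~\ref{thm:sim} is sampling by $\ell_1$ Lewis weights \cite{CP} and its use in active regression \cite{CD,PPP}. In the online versions \cite{CMP,WY}, the objects that arrive over time correspond to our pixels. Here it is the measurements that arrive. They depend on the sample through the earlier answers, and those answers cannot be revised when the sample changes. Theorem~\ref{thm:sim} is also a real analogue of lifting theorems for parity decision trees \cite{CMSS}.

The proof borrows several tools. Adding noise so that a sample can be reused comes from adaptive data analysis \cite{DFHPRR}. We use its posterior formulation \cite{Jung}, separate accounting for each data point \cite{FZ}, and dyadic releases \cite{DNPR,CSS}. The determinant potential is used as in \cite{CMP}, and the reweighting of large residuals as in \cite{CKMST}. The new step is a way to change the sample while keeping all past answers exactly consistent with one uniformly small perturbation of the input.

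Theorem~\ref{thm:ran} combines standard arguments: Fano's inequality, Dasgupta's splitting of pairs \cite{Das}, and the divergence computation of \cite{ACD,DA}. The locked table in Theorem~\ref{thm:sep} follows the cheat sheets of \cite{ABK} and the approximate index function of \cite{BB}. The new part of that construction forces \emph{every} choice of magnitudes that matters for the risk to leak a key.

\section{Simulation of projection measurements by pixel tests}\label{sec:sim}

Suppose that we can read entries of $x\in[-1,1]^N$ and must answer the queries of a projection scheme. Approximate answers are not enough, since the scheme can take differences of answers and magnify the errors. We want answers that are exact for a single vector $f$ with $\|f-x\|_\infty\le\delta$, where $0<\delta\le1$. Set
\[
L=\lceil\log_2N\rceil,\quad \rho=\frac{\delta}{10L},\quad \eta=\frac{\rho}{1000},\quad \theta=\frac{c_0\eta^2}{L^2},\quad V_{\max}=\frac{C_0KL}{\theta},
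\]
where $c_0$ is a small and $C_0$ a large absolute constant. A row in the span of the earlier rows is answered by linearity, so we may assume that the rows are linearly independent.

\paragraph{Weights and samples.}
The simulator keeps an offset $\psi\in\R^N$, initially zero, and a weight $w_i$ for each pixel, initially $1/N$. Weights change only by doubling. When $w_i$ first takes a value $w<1$, the simulator tosses a fresh coin with success probability $w$. On success it reads $x_i$ and sets $z_{i,w}=x_i/w$. Otherwise it sets $z_{i,w}=0$. For $w\ge1$ it reads $x_i$ and sets $z_{i,w}=x_i$. The current sample is $z=(z_{i,w_i})_i$.

Let $W=\mathrm{diag}(w_i)$. Let $A$ hold the rows answered so far, $y$ their answers, and $\Row(A)$ their span. Define
\[
\Gamma=A^T(AW^{-1}A^T)^{-1}A,
\]
with $\Gamma=0$ if there are no rows. Let $\Gamma^+$ be the same matrix with the pending row included. Adding a row or doubling a weight increases $\Gamma$ in the positive semidefinite order; see \eqref{eq:dual} below.

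\paragraph{Checkpoints.}
The sample is used only at checkpoints $s=1,2,\dots$. Let $\Gamma_s$ and $z^s$ be the values at checkpoint $s$, with $\Gamma_0=0$. At that checkpoint the simulator writes $\Gamma_s-\Gamma_{s-1}$ as a sum of matrices $bb^T$, using as many terms as its rank. It adds these vectors $b\in\Row(A)$ to a list, with birth time $s_b=s$. Thus $\Gamma_s=\sum_b bb^T$, where the sum runs over the list.

To \emph{release} a number is to record it after adding a fresh $\mathcal N(0,1)$ noise variable. At checkpoint $s$ the simulator releases
\begin{itemize}
\item $\ip{b}{z^s}$ for each new $b$, and
\item $\ip{b}{z^s-z^{s'}}$ for each older $b$ and each dyadic interval $(s',s]$ with $s'\ge s_b$.
\end{itemize}
Split $(s_b,s]$ into its maximal dyadic intervals, and let $Z_b$ be the first release for $b$ plus its releases for these intervals. Then $Z_b$ is $\ip{b}{z^s}$ plus noise. Let $\beta_b$ be the common value of $\ip{b}{f}$ over all solutions of $Af=y$. The checkpoint returns
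\begin{equation}\label{eq:rhat}
\widehat r=W^{-1}\sum_b b\,\bigl(\beta_b-Z_b-\ip{b}{\psi}\bigr).
\end{equation}

\paragraph{Answering a row.}
Each row is handled in one \emph{phase}. Let $w^*,\psi^*,\widehat r^{\,*}$ be the values at the end of the previous phase, with $\widehat r^{\,*}=0$ in the first phase. Throughout the phase the simulator maintains
\begin{equation}\label{eq:offset}
h_i=\frac{w_i^*}{w_i}\,\widehat r^{\,*}_i,\qquad \psi=\psi^*+\widehat r^{\,*}-h .
\end{equation}
It repeatedly applies the first of the following rules that fits, doubling one weight at a time.
\begin{enumerate}[(a)]
\item If $\Gamma^+_{ii}>\theta w_i^2$ for some $i$, double $w_i$.
\item If $|h_i|>\rho$ for some $i$, double $w_i$.
\item Hold a checkpoint. If $|\widehat r_i-h_i|>\rho$ for some $i$, double $w_i$. Otherwise leave the loop.
\end{enumerate}
The simulator then appends the pending row to $A$ and holds one more checkpoint. This creates exactly one new vector $b$, which is not in the span of the old rows. The answer to the pending row is chosen so that
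\begin{equation}\label{eq:answer}
\beta_b=Z_b+\ip{b}{\psi}.
\end{equation}
The simulator gives up as soon as $\sum_iw_i>V_{\max}$, or if it would need more than $10V_{\max}$ reads. If $V_{\max}>N/2$, it simply reads all of $x$ instead.

\begin{theorem}[Simulation of sequential projections]\label{thm:sim}
Let $x\in[-1,1]^N$ and $0<\delta\le1$, and consider any deterministic scheme with $K$ sequential projections. The simulator reads at most $CK\delta^{-2}\log^5N$ entries of $x$. With probability at least $1-N^{-2}$, there is a vector $f$ with $\|f-x\|_\infty\le\delta$ such that all $K$ answers satisfy $y_k=\ip{a_k}{f}$ exactly.
\end{theorem}

The proof is in Section~\ref{pf:sim}. The cost is within logarithmic factors of the familiar cost $K\delta^{-2}$ of estimating the averages of $K$ large disjoint blocks.

\subsection{Performance analysis}

Applying the simulator to a multiple of the sign vector of the level set gives our first comparison.

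\begin{corollary}[Deterministic projections]\label{cor:det}
For every class $\cS$ and every $\eps>0$, there is a pixel scheme with at most $C\Kd(\eps)\log^5N$ tests whose output is within distance $2\eps$ of the level set with probability at least $1-N^{-2}$. Hence
\[
Q(2\eps+N^{-2})\le C\,\Kd(\eps)\log^5N .
\]
\end{corollary}

The corollary also covers a randomly drawn design if some realization of it has error at most $\eps$ on all of $\cF$. It does not cover general randomized schemes. The vector $f$ in Theorem~\ref{thm:sim} depends on the rows, whereas a randomized scheme need only succeed on signals chosen independently of its seed. For such schemes we have the following bound.

\begin{theorem}[Randomized projections]\label{thm:ran}
For every class $\cS$ and every $\eps>0$, with $K=\max\{1,\Kr(\eps)\}$,
\[
Q(1000\eps)\le CK\min\Bigl\{\frac{\log N}{\eps},\ \log|\cS|\,\log^2N\Bigr\}.
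\]
If $\eps<1/(1000N)$, then $Q(0)\le CK^2\log^3N$.
\end{theorem}

The proof is in Section~\ref{pf:ran}. A randomized scheme can add noise to its own measurements, so these limits also hold under additive noise of any known distribution.

\section{Performance improvement via randomization}\label{sec:sep}

The factor $1/\eps$ in Theorem~\ref{thm:ran} comes from sampling pixels uniformly at random, which looks wasteful. It cannot be avoided.

\begin{theorem}[Separation]\label{thm:sep}
Let $H\ge1$ and $M\ge4$ be powers of two, let $0<\eps\le1/(100M)$, and put $\Lambda=\lceil\log_2(H/\eps)\rceil$. There is a class $\cS$ on $N$ pixels, with $2^\Lambda\le N\le2^{C\Lambda^4}$, such that
\[
\Kr(\eps)\le H\log_2M+C\Lambda^6\qquad\text{and}\qquad Q\Bigl(\frac1{2M}\Bigr)>\frac{HM}{16}.
\]
\end{theorem}

\begin{corollary}[Sharpness and the value of randomization]\label{cor:sep}
For every sufficiently small $\eps$ and every power of two $H$, there is a class with $\log N\le C\Lambda^4$ for which
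\[
\Kr(\eps)\le C(H\Lambda+\Lambda^6),\qquad Q(1000\eps)\ge\frac{cH}{\eps},\qquad \Kd(\eps)\ge\frac{cH}{\eps\Lambda^{20}} .
\]
\end{corollary}

For $H=1$, this compares $O(\log^6(1/\eps))$ randomized projections with at least $\eps^{-1+o(1)}$ deterministic ones.

Up to a negligible part, each set in the class consists of $H$ blocks hidden among $HM$ blocks. The negligible part contains a table with their locations. The table can be read only with a vector that is correlated with a long hidden sign pattern. Pixel tests cannot produce such a vector. The proxy $A^Ty$ of \cite{KBW} can, if it is formed at the right place in a tree.

\paragraph{Parameters.}
Put
\[
n_0=C_1\Lambda,\qquad \alpha=\frac1{8n_0},\qquad t=\frac{C_2\Lambda}{\alpha^2},\qquad B=2^{C_3\Lambda},
\]
where $C_1,C_2,C_3$ are large integers chosen in this order. In particular,
\[
\phi:=(\Lambda+4)(3/4)^{n_0}\le\eps/32 .
\]

\paragraph{The tree.}
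Take a complete $B$-ary tree whose levels of edges are grouped into $\Lambda+4$ \emph{epochs} of $n_0$ levels each. The edges leaving an internal node $\nu$ carry labels $\sigma_\nu\in\{\pm1\}^B$. The labeling is \emph{balanced} if every $\sigma_\nu$ has between $B/4$ and $3B/4$ entries equal to $+1$.

For a node $\nu$ whose depth is a multiple of $n_0$, let $\chi(\nu)=(-1)^e$, where $e$ counts the epochs in which the path from the root to $\nu$ has only labels $+1$. For a balanced labeling, a union bound over the remaining epochs shows that
\begin{equation}\label{eq:type}
\text{all but a fraction $\phi$ of the leaves $\ell$ below $\nu$ have }\chi(\ell)=\chi(\nu).
\end{equation}

\paragraph{Keys.}
Fix a family $\mathcal A$ of $B^4$ vectors in $\{\pm1\}^B$ whose random member has four-wise independent uniform entries. For example, take one bit of each value of a random polynomial of degree at most three over the field with $B$ elements; see \cite{AMS} for this use of such families. A \emph{key} is a vector $\zeta=\sum_{l=1}^tq_la_l$ with $a_l\in\mathcal A$ and integers $|q_l|\le B$. It \emph{opens} the node $\nu$ if
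\begin{equation}\label{eq:open}
\ip{\zeta}{\sigma_\nu}>\sqrt{8\Lambda}\,\|\zeta\|_2+2^\Lambda\|\zeta\|_\infty .
\end{equation}

\paragraph{The class.}
A labeling and a \emph{secret} $\omega\in\{1,\dots,M\}^H$ determine a set as follows.
\begin{itemize}
\item The \emph{main pixels} form blocks $(j,m)$ with $j\le H$ and $m\le M$. Every block contains the same number of pixels for each leaf $\ell$. These pixels have sign $\chi(\ell)$ if $m=\omega_j$, and $-\chi(\ell)$ otherwise.
\item Each edge has one \emph{label pixel}, whose sign is its label.
\item Each pair of an internal node and a key has $1+H\log_2M$ \emph{table pixels}. If the key opens the node, their membership bits are a one followed by the bits of $\omega$. Otherwise they are all zero.
\end{itemize}
The class $\cS$ consists of the sets given by balanced labelings. The number of main pixels per leaf is taken just large enough that label and table pixels make up at most a fraction $\eps/32$ of all pixels. There are $2^{O(\Lambda^3)}$ nodes and $2^{O(\Lambda^4)}$ keys, so $2^\Lambda\le N\le2^{C\Lambda^4}$.

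\section{Proofs of theorems and corollaries}

\subsection{Proof of Theorem~\ref{thm:sim} (Simulation of sequential projections)}\label{pf:sim}

We may assume that $K\ge1$ and $V_{\max}\le N/2$, so $N$ is large. We ignore the limit on reads until the last step. The total weight never exceeds $2V_{\max}\le N$. Hence all weights lie in $[1/N,N]$, each is doubled at most $2L$ times, and there are at most $N^2$ checkpoints. The number of releases is polynomial in $N$, and each $Z_b$ is a sum of $O(L)$ of them. By rule (a), at every checkpoint
\begin{equation}\label{eq:budget}
\sum_bb_i^2=\Gamma_{ii}\le\theta w_i^2\qquad\text{for all }i .
\end{equation}

Write $\|v\|_W^2=v^TWv$ and $\Pi=W^{-1}\Gamma$. Then $\Pi$ is the projection onto $W^{-1}\Row(A)$ that is orthogonal for $\|\cdot\|_W$. It satisfies $A\Pi=A$, and for every $p\in\R^N$,
\begin{equation}\label{eq:dual}
p^T\Gamma p=\|\Pi p\|_W^2=\max_{v\in\Row(A)}\bigl(2\ip{v}{p}-v^TW^{-1}v\bigr),
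\end{equation}
with the maximum attained at $v=W\Pi p$.

\paragraph{Step 1: The releases say little about any one coin.}
Let $\mathcal Y$ be the collection of all releases in the run. The rows, answers, weights and offsets are functions of $\mathcal Y$. Put $\bar z_{i,w}=\E[z_{i,w}\mid\mathcal Y]$, and $\bar\xi=\E[\xi\mid\mathcal Y]$ for each noise variable $\xi$. These quantities are used only in the analysis. We claim that, with probability at least $1-N^{-3}$,
\begin{equation}\label{eq:good1}
|\bar z_{i,w}-x_i|\le\eta\qquad\text{for all }i,w .
\end{equation}

Fix $i$ and $w<1$. The checkpoints at which $w_i=w$ form an interval $[s_1,s_2]$, or there are none. A released difference involves $z_{i,w}$ only if exactly one of its two endpoints lies in this interval. That happens for at most two dyadic intervals of each length. So $z_{i,w}$ occurs in $O(L)$ releases for each $b$, and only if $s_b\le s_2$. By \eqref{eq:budget} at checkpoint $s_2$, its squared coefficients in all releases sum to at most $\tau w^2$, where $\tau=C\theta L$. This holds for every sequence of released values.

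Let $\E_0$ and $\E_1$ denote expectation given that the coin of $(i,w)$ fails or succeeds. Given all the other coins, the likelihood ratio of success to failure has, under failure, the form
\[
\exp\Bigl(\sum_l\kappa_l\xi_l-\tfrac12\sum_l\kappa_l^2\Bigr).
\]
Here $\kappa_l$ is determined by the releases before the $l$th, and $\sum_l\kappa_l^2\le\tau$. By the Gaussian exponential martingale, its $q$th moment is at most $e^{(q^2-q)\tau/2}\le e^{q^2\tau}$ whenever $|q|\ge1$.

Let $R$ be the likelihood ratio of $\mathcal Y$ alone. Jensen's inequality gives $\E_0R^q\le e^{q^2\tau}$ for $|q|\ge1$. Since $\E_1R^q=\E_0R^{q+1}$, we get $\E R^q\le e^{3q^2\tau}$ for $|q|\ge2$. Markov's inequality with $q=\pm\sqrt{L/\tau}$ shows that $|\log R|\le C\sqrt{\tau L}$ outside an event of probability $N^{-5}$. By Bayes' rule,
\[
\bar z_{i,w}=\frac{x_iR}{wR+1-w}.
\]
As $\sqrt{\tau L}\le C\sqrt{c_0}\,\eta$, a union bound proves \eqref{eq:good1} when $c_0$ is small.

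\paragraph{Step 2: The witness and its residual.}
At any time let $\bar z=(\bar z_{i,w_i})_i$, and define
\[
u=\bar z+\psi,\qquad r=\Pi(f_0-u),\qquad f=u+r,
\]
where $f_0$ is any solution of $Af_0=y$. The choice of $f_0$ does not matter, and $Af=y$. At a checkpoint,
\begin{equation}\label{eq:r}
r=W^{-1}\sum_bb\,\bigl(\beta_b-\ip{b}{u}\bigr),\qquad \|r\|_W^2=\sum_b\bigl(\beta_b-\ip{b}{u}\bigr)^2 .
\end{equation}
Each release equals its own conditional expectation given $\mathcal Y$. Hence $Z_b-\ip{b}{\bar z}$ is the sum of the $\bar\xi$ over the releases that make up $Z_b$. We claim that, with probability at least $1-N^{-3}$,
\begin{equation}\label{eq:good2}
\|\widehat r-r\|_\infty\le\eta\ \text{ at all checkpoints},\qquad |\bar\xi|\le C\sqrt L\ \text{ for all releases}.
\end{equation}

Fix a pixel $i$, a checkpoint number $s$ and a weight value $w$. Take the vectors $b$ born by checkpoint $s$, in order of birth, for as long as $\sum b_i^2\le\theta w^2$. Let $X$ be the sum over these $b$ of $b_i$ times the noise in $Z_b$ at checkpoint $s$, omitting releases that never take place. The coefficient of each noise variable in $X$ is known before that variable is drawn, and the squared coefficients sum to at most $C\theta Lw^2$. So $X$ is subGaussian with this variance parameter, and by Jensen's inequality so is $\E[X\mid\mathcal Y]$.

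If $w_i=w$ at checkpoint $s$, then \eqref{eq:rhat}, \eqref{eq:budget} and \eqref{eq:r} give $\widehat r_i-r_i=-\E[X\mid\mathcal Y]/w$. A union bound over $(i,s,w)$ bounds all these errors by $CL\sqrt\theta\le\eta$. Each $\bar\xi$ is subGaussian with parameter one, which gives the second part of \eqref{eq:good2}. From now on we assume \eqref{eq:good1} and \eqref{eq:good2}.

\paragraph{Step 3: The witness is close to $x$.}
When the loop of a phase ends, $\|\widehat r\|_\infty\le2\rho$, so $\|r\|_\infty\le2\rho+\eta$. By \eqref{eq:answer}, the new vector $b$ has $\beta_b-\ip{b}{u}=\bar\xi$, where $\xi$ is the noise in its first release. Thus answering the row adds $W^{-1}b\,\bar\xi$ to $r$. By \eqref{eq:budget}, this changes each entry by at most $C\sqrt{\theta L}\le\eta$. By \eqref{eq:r},
\begin{equation}\label{eq:jump}
\text{answering a row increases $\|r\|_W^2$ by at most $CL$.}
\end{equation}
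Every phase therefore ends with $\|r\|_\infty\le3\rho$ and $\|\widehat r\|_\infty\le3\rho$.

It follows from \eqref{eq:offset} that doubling $w_i$ changes $\psi_i$ by at most $3\rho/2$, and nothing else changes $\psi_i$. So $\|\psi\|_\infty\le3L\rho$. If the simulator does not give up, the final witness satisfies $Af=y$ and
\[
\|f-x\|_\infty\le\eta+3L\rho+3\rho\le\delta .
\]

\paragraph{Step 4: The total weight stays small.}
Let $V_a,V_b,V_c$ be the total increases of $\sum_iw_i$ caused by the three rules up to the end of the run, and let $V$ be their sum.

\emph{Rule (a).} Let $A_+$ be $A$ with the pending row included, and put
\[
\Phi=\log\det(A_+W^{-1}A_+^T)-\log\det(A_+A_+^T).
\]
Initially $\Phi=0$, and always $\Phi\ge-K\log N$. A new row multiplies each determinant by its squared distance from the span of the old rows, in the corresponding norm. So it increases $\Phi$ by at most $\log N$. Doubling $w_i$ multiplies the first determinant by $1-\Gamma^+_{ii}/(2w_i)$. Thus no doubling increases $\Phi$, and a doubling under rule (a) decreases it by at least $\theta w_i/2$. Therefore
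\begin{equation}\label{eq:Va}
V_a\le4K\theta^{-1}\log N .
\end{equation}

For the other two rules, consider one phase, possibly unfinished. Stars denote values at its start. Let $D$ be the set of pixels doubled so far in the phase. Let $U$, $U_b$ and $U_c$ be the contributions of the phase to $V$, $V_b$ and $V_c$. Then $\sum_{i\in D}w_i\le2U$. Put
\[
\bar h_i=\frac{w_i^*}{w_i}\,r_i^*,\qquad p=f^*-u-\bar h .
\]
By \eqref{eq:offset},
\[
p_i=(\bar z^*_i-\bar z_i)+\Bigl(1-\frac{w_i^*}{w_i}\Bigr)(r_i^*-\widehat r_i^{\,*}).
\]
So $p$ vanishes outside $D$, $\|p\|_\infty\le3\eta$, and $\|p\|_W^2\le18\eta^2U$. Since $W\bar h=W^*r^*\in\Row(A)$, we have $\Pi\bar h=\bar h$. Until the row is answered we may take $f_0=f^*$, and so
\begin{equation}\label{eq:split}
r=\Pi(\bar h+p)=\bar h+e,\qquad\text{where }e=\Pi p .
\end{equation}

\emph{Rule (c).} Doubling $w_i$ changes $p$ only in entry $i$, and by at most $6\eta$. Insert the old maximizer $v=We$ into \eqref{eq:dual} after the doubling. This shows that $\|e\|_W^2$ increases by at least
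\[
w_i\bigl(e_i^2/2-12\eta|e_i|\bigr)\ge w_i\bigl(e_i^2/4-144\eta^2\bigr),
\]
where $w_i$ and $e_i$ are the values before the doubling. Under rule (c), \eqref{eq:good2} and \eqref{eq:split} give $|e_i|\ge\rho-2\eta\ge\rho/2$. The phase starts with $e=0$, so
\[
\frac{\rho^2}{16}U_c-144\eta^2U\le\|e\|_W^2\le\|p\|_W^2\le18\eta^2U .
\]
Summing over the phases and using $\eta=\rho/1000$ gives
\begin{equation}\label{eq:Vc}
V_c\le V/100 .
\end{equation}

\emph{Rule (b).} For $i\in D$ we have $w_i\ge2w_i^*$, and hence
\[
w_i(\bar h_i+p_i)^2\le\tfrac32w_i\bar h_i^2+3w_ip_i^2\le\tfrac34w_i^*(r_i^*)^2+3w_ip_i^2 .
\]
By \eqref{eq:split},
\[
\|r\|_W^2\le\|\bar h+p\|_W^2\le\|r^*\|_{W^*}^2-\tfrac14\sum_{i\in D}w_i^*(r_i^*)^2+54\eta^2U .
\]
Since $\|\widehat r^{\,*}\|_\infty\le3\rho$, rule (b) can apply to $i$ only while $w_i\in\{w_i^*,2w_i^*\}$, and only if $|r_i^*|\ge\rho/2$. Thus $U_b\le12\rho^{-2}\sum_{i\in D}w_i^*(r_i^*)^2$. The quantity $\|r\|_W^2$ starts at zero and is nonnegative. Summing over the phases and using \eqref{eq:jump}, we obtain $\rho^2V_b/48\le CKL+54\eta^2V$. Therefore
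\begin{equation}\label{eq:Vb}
V_b\le CKL\rho^{-2}+V/100 .
\end{equation}

Together, \eqref{eq:Va}, \eqref{eq:Vc} and \eqref{eq:Vb} give $\sum_iw_i=1+V\le CKL/\theta$, with $C$ independent of $C_0$. For large $C_0$ the total weight thus never exceeds $V_{\max}$.

\paragraph{Step 5: The number of reads.}
Each coin is fresh when it is tossed. Counting $w\ge1$ as a sure success, the success probabilities sum to at most $2\sum_iw_i\le4V_{\max}$. The number $T$ of reads therefore satisfies $\E e^T\le e^{4(e-1)V_{\max}}$. So $T\le10V_{\max}$ outside an event of probability $N^{-3}$. The total failure probability is at most $3N^{-3}\le N^{-2}$, and $V_{\max}\le CK\delta^{-2}L^5$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:det} (Deterministic projections)}

Let $x$ be the sign vector of the level set. Run the simulator on $\frac34x$ with $\delta=\frac14$, against an optimal deterministic scheme. Each read is one pixel test. On the event of Theorem~\ref{thm:sim}, the witness $f$ has the signs of $x$ and satisfies $\frac12\le|f_i|\le1$, so $f\in\cF$. The scheme is deterministic, so the simulated run is its actual run on $f$. Its output $\widehat x$ therefore satisfies $\frac12d(\widehat x,x)\le\mathcal E(\widehat S,f)\le\eps$. \hfill$\square$

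\subsection{Proof of Theorem~\ref{thm:ran} (Randomized projections)}\label{pf:ran}

Fix a scheme with $K$ projections and risk at most $\eps$. We may assume that $\eps<1/1000$ and $|\cS|\ge2$. We use two observations.

First, suppose that a random signal is independent of the seed and, with probability at least $0.99$, has sign vector $x\in\cS$ and all magnitudes in $[\frac14,1]$. By Markov's inequality, the output $\widehat x$ then satisfies
\begin{equation}\label{eq:markov}
\Pr\{d(\widehat x,x)\le100\eps\}\ge0.95 .
\end{equation}

Second, consider sequential linear measurements of $\vartheta+g$, where $g$ is standard Gaussian and independent of $\vartheta$. Condition on the seed and orthonormalize the rows. By rotation invariance, the $k$th answer is $\ip{a_k}{\vartheta}$ plus a standard normal variable that is independent of $\v\theta$ and the past. Hence the mutual information between $\vartheta$ and the run is at most $\frac K2\log(1+\max\|\vartheta\|_2^2)$. Also, the laws $P_\vartheta$ of the run satisfy
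\begin{equation}\label{eq:kl}
\mathrm{KL}(P_0\|P_\vartheta)=\tfrac12\E_0\sum_k\ip{a_k}{\vartheta}^2 .
\end{equation}

\paragraph{The first bound.}
Let $\mathcal P$ be a maximal subset of $\cS$ whose pairwise distances exceed $200\eps$. Draw $x$ uniformly from $\mathcal P$ and let $f=\frac12(x+g/\lambda)$ with $\lambda=C\sqrt{\log N}$. By \eqref{eq:markov}, the output identifies $x$ with probability at least $0.95$. Fano's inequality with $\vartheta=\lambda x$ gives
\begin{equation}\label{eq:pack}
\log|\mathcal P|\le CK\log N .
\end{equation}
Test $C\eps^{-1}\log(|\mathcal P|/\eps)$ uniformly random pixels, and output the member of $\mathcal P$ with the fewest disagreements. Some member is within distance $200\eps$ of the truth. By Chernoff's bounds, with probability at least $1-\eps$, its empirical error is at most $400\eps$ and every member farther than $800\eps$ has larger empirical error. The risk is at most $801\eps$. This proves the first bound when $\eps\ge1/N$. Otherwise testing all pixels suffices.

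\paragraph{The second bound.}
Let $m=\lceil C_4K\log^2N\rceil$ with $C_4$ large. Call a pair of members of $\cS$ \emph{live} if both agree with all tests so far and their distance exceeds $1000\eps$. We claim that, while live pairs remain, some test removes at least a fraction $1/m$ of them whatever its answer. After $2m\log|\cS|+1$ such tests none remain, and any consistent member is then within distance $1000\eps$ of the truth.

Suppose that the claim fails. Then each pixel $i$ has an answer $x_i^0$ that removes less than a fraction $1/m$ of the live pairs. Draw $m$ live pairs independently, and let $x^j$ be the member of the $j$th pair that is farther from $x^0$. Then $d(x^j,x^0)>500\eps$. Each pixel lies in $D_j=\{i:x_i^j\ne x_i^0\}$ with probability less than $1/m$. So we can fix an outcome in which every pixel lies in at most $C\log N$ of the sets $D_j$.

Put $D_0=\emptyset$, let $g\sim\mathcal N(0,I_m)$, and define for $0\le j\le m$
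\[
f_i^j=\frac{x_i^0}{2}\Bigl(1-2\cdot1_{D_j}(i)+\frac1\lambda\sum_{l=1}^mg_l1_{D_l}(i)\Bigr),\qquad\lambda=C\log N .
\]
For $j\ge1$, \eqref{eq:markov} applies to $f^j$ with $x=x^j$. Moreover, $f^j$ is a fixed affine function of $\vartheta+g$, where $\vartheta=-2\lambda e_j$ for $j\ge1$ and $\vartheta=0$ for $j=0$. By \eqref{eq:kl}, the divergence from the run on $f^0$ to the run on $f^j$ has average at most $2\lambda^2K/m$ over $j\ge1$.

For large $C_4$, Pinsker's inequality shows that the output on $f^0$ is, in expectation, within distance $100\eps$ of more than half of $x^1,\dots,x^m$. So some $\widehat x$ is that close to $x^j$ for all $j$ in a set $J$ of size at least $m/2$. At each pixel, most of the $x^j$ with $j\in J$ agree with $x^0$. Hence $x^0$ minimizes $\sum_{j\in J}d(\cdot,x^j)$. This contradicts $d(x^j,x^0)>500\eps$ and proves the claim.

If $\eps<1/(1000N)$, this pixel scheme makes no error and $\mathcal P=\cS$. The last assertion then follows from \eqref{eq:pack}. \hfill$\square$

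\subsection{Proof of Theorem~\ref{thm:sep} (Separation)}

\paragraph{Pixel tests fail.}
Draw all labels and the secret independently and uniformly. By Hoeffding's inequality, the labeling is unbalanced with probability at most $2^{O(\Lambda^3)}e^{-B/8}\le\eps$. Fix a pixel scheme with $q\le HM/16\le2^\Lambda$ tests.

Consider a modified run in which every table pixel is reported as zero. Let its history also record, for each tested main pixel in a block $(j,m)$, the labels on the path to its leaf and whether $m=\omega_j$. Given this history, the unrecorded labels are uniform, and at most $2^\Lambda$ labels are recorded at any node. By \eqref{eq:open} and Hoeffding's inequality, the key of each tested table pixel opens its node with conditional probability at most $e^{-4\Lambda}$. So the real and modified runs coincide outside an event of probability $2^\Lambda e^{-4\Lambda}\le\eps$.

In the modified run, call $j$ \emph{unresolved} if block $(j,\omega_j)$ is untested and at most $M/2$ of the blocks $(j,\cdot)$ have been tested. A test for an unresolved $j$ hits the secret block with probability at most $2/M$. At most $2q/M$ indices $j$ receive more than $M/2$ tests. So the expected number of unresolved indices at the end is at least $H-4q/M\ge3H/4$.

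Condition on the history and all labels. For an unresolved $j$, the value $\omega_j$ is uniform on the $M'\ge2$ untested blocks. Every pixel in these blocks is then misclassified with probability at least $1/M'$. This is at least one block of expected errors for each unresolved $j$. Removing the two exceptional events, the risk on $\cS$ is at least
\[
\frac{3(1-\eps)}{4M}-2\eps>\frac1{2M}.
\]

\paragraph{Two subroutines.}
Each of the following uses $O(\Lambda^4)$ projections and fails with probability at most $2^{-20\Lambda}$.

\emph{Finding a large entry.} Suppose that we can measure linear forms in $\mu\in\R^{B'}$, where $B'\le B$ is a power of two. Let $\gamma=1/(4\log_2B)$. With $O(\Lambda/\gamma^2)$ Gaussian projections, estimate the squared norms of the two halves of $\mu$ within factors $1\pm\gamma$. Keep the half with the larger estimate and repeat. Each step multiplies the mean square by at least $1-2\gamma$. We end with an index $l$ such that
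\begin{equation}\label{eq:large}
|\mu_l|\ge\|\mu\|_2/(2\sqrt{B'}).
\end{equation}

\emph{Making a key.} Suppose that we can measure linear forms in a vector $g$ with $\|g\|_2\le8\sqrt B$ and $\ip{g}{\sigma_\nu}\ge\alpha B$. Draw $a_1,\dots,a_t$ independently from $\mathcal A$, measure $y_l=\ip{a_l}{g}$, and form the proxy $\zeta_0=\sum_ly_la_l$. By four-wise independence,
\begin{align*}
\E\ip{\zeta_0}{\sigma_\nu}&\ge t\alpha B,&
\mathrm{Var}\ip{\zeta_0}{\sigma_\nu}&\le3tB\|g\|_2^2\le192\,tB^2,\\
\E\sum_l|y_l|&\le8t\sqrt B,&
\E\|\zeta_0\|_2^2&=t(B+t-1)\|g\|_2^2\le128\,tB^2 .
\end{align*}
Let $q_l$ be the integer nearest to $y_l$, and let $\zeta=\sum_lq_la_l$. Then $\|\zeta-\zeta_0\|_2\le t\sqrt B$ and $\E|\ip{\zeta-\zeta_0}{\sigma_\nu}|\le t\sqrt B$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
\[
\ip{\zeta}{\sigma_\nu}\ge\frac{t\alpha B}2,\qquad\|\zeta\|_2\le C\sqrt t\,B,\qquad\|\zeta\|_\infty\le\sum_l|q_l|\le Ct\sqrt B\le B .
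\]
For large $C_2$, and then large $C_3$, these bounds show that $\zeta$ is a key and satisfies \eqref{eq:open}. One table pixel tells us whether a trial has succeeded. We make $20\Lambda$ trials.

\paragraph{The projection scheme.}
Fix $f\in\cF$. Apply the first subroutine to the vector of the $HM$ block means, and measure the mean of the selected block. Suppose that its absolute value is below $\eps/8$. By \eqref{eq:large}, the absolute block means then average at most $\eps/4$. By \eqref{eq:type} at the root,
\[
\|f\|_1/N\le\eps/4+2\phi+\eps/32\le\eps/2 .
\]
In this case we output the empty set.

Otherwise we walk down the tree inside the selected block. The \emph{mean of a node} is the mean of $f$ over the pixels of this block that lie below it. At a node $\nu$, let $\mu\in\R^B$ be the vector of the children's means divided by the mean of $\nu$. Put $g=\mathbf 1-\mu$. The entries of $g$ sum to zero and $\|g\|_2\le\|\mu\|_2$. A linear form in $\mu$ or $g$ costs one projection. We try three actions in order and take the first that succeeds.
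\begin{enumerate}[(i)]
\item Try to make a key from $g$. If it opens $\nu$, read $\omega$ and output the union of the blocks $(j,\omega_j)$.
\item Search for a large entry of $\mu$. If it has $|\mu_l|\ge4$, move to child $l$.
\item Measure the labels and means of $C\Lambda/\alpha^2$ random children. Move to one with label $+1$ and $\mu_l\ge1-4\alpha$.
\end{enumerate}

One of these succeeds with probability at least $1-2^{-20\Lambda}$. If $\|\mu\|_2\ge8\sqrt B$, this holds for (ii). If $\|\mu\|_2<8\sqrt B$ and $\ip{g}{\sigma_\nu}\ge\alpha B$, it holds for (i). In the remaining case, let $G$ be the set of children with label $+1$. Then $|G|\ge B/4$ and $\sum_{l\in G}g_l=\ip{g}{\sigma_\nu}/2<\alpha B/2$, so
\[
\sum_{l\in G}(4\alpha-g_l)>\alpha B/2 .
\]
Since $\|4\alpha\mathbf 1-g\|_2\le9\sqrt B$, the Cauchy--Schwarz inequality shows that at least $\alpha^2B/324$ terms of this sum are positive. So (iii) succeeds with the required probability.

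Assume that no subroutine or step fails. We show that action (i) must occur. Consider an epoch that starts at a node whose mean has absolute value at least $\eps/8$, and in which (i) does not occur. The moves of type (iii) in this epoch together multiply the absolute mean by at least $(1-4\alpha)^{n_0}\ge1/2$.

Suppose that all its moves are of type (iii). Then the means at the start and end of the epoch have the same sign, and both have absolute value at least $\eps/16>\phi$. By \eqref{eq:type} and $|f_i|\le1$, a mean of this size has the sign of $\chi(\nu)$ in a secret block, and of $-\chi(\nu)$ in any other block. But all labels in the epoch were $+1$, so $\chi$ has changed sign. This is a contradiction.

Thus the epoch contains a move of type (ii), and the absolute mean at least doubles. This cannot happen in all $\Lambda+4$ epochs, because $2^{\Lambda+4}\eps/8>1$. Hence the scheme reads $\omega$, and its error is at most $\phi+\eps/32\le\eps/2$.

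The walk has $O(\Lambda^2)$ steps. The total failure probability is therefore at most $O(\Lambda^2)2^{-20\Lambda}$, which is at most $\eps/2$ after increasing the numbers of trials by a constant factor if necessary. On failure the error is at most one. So the risk is at most $\eps$, and the number of projections is at most $H\log_2M+C\Lambda^6$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:sep} (Sharpness and the value of randomization)}

Apply Theorem~\ref{thm:sep} with $M$ the largest power of two not exceeding $1/(2000\eps)$. This gives the first two bounds. Since $2\eps+N^{-2}\le1000\eps$ and $\log^5N\le C\Lambda^{20}$, Corollary~\ref{cor:det} gives the third. \hfill$\square$

\section{Relationship with plug-in methods}

Corollary~\ref{cor:det} and Theorem~\ref{thm:ran} put no restriction on how the measurements are processed. They apply equally to direct estimators and to methods that reconstruct $f$ and then threshold it. They do require a guarantee for all bounded signals with the given level sets. The usual guarantees for $\ell_1$ or total-variation reconstruction concern much smaller sets of signals, and there deterministic projections can be far better than pixel tests. For example, $2s$ suitable exact projections determine any $s$-sparse signal. Theorem~\ref{thm:sim} shows that a polynomial advantage of this kind cannot survive arbitrary perturbations of a small constant size in every pixel.

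\section{Conclusion}

For bounded signals that are constrained only through their level sets, the largest possible advantage of exact sequential projections over pixel tests is polylogarithmic for deterministic designs. For randomized designs it is $1/\eps$, up to logarithmic factors. Both statements allow a constant factor in the risk. A sequential routine of the kind envisaged in \cite{KBW} can therefore gain polynomially over pixel testing only through a random design whose guarantee holds for each signal separately.

The class that exhibits this gain is artificial, and its number of pixels is quasi-polynomial in $H/\eps$. We do not know whether an exponential gain is possible with $N$ polynomial in $1/\eps$, or whether any natural geometric class admits a polynomial gain. We have not tried to optimize the powers of the logarithms.

\end{document}
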